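# EFFICIENT ERROR-DRIVEN LEARNING IN HARMONIC GRAMMAR

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri has shown that HG admits a convergent error-driven learner with non-negative weights, the *truncated Perceptron*. Its error-bound depends on the margin of the data, and is exponential in the number $n$ of constraints on some data which OT learns with quadratically many errors. This paper replaces the margin with a *relative margin* $\gamma$, which does not penalize weights of very different sizes. For binary constraints, $\gamma$ is never smaller than the margin and can be exponentially larger. The main result is an HG error-driven learner which stores only its non-negative weights, does not know $\gamma$, makes $O(n^2\gamma^{-2}\log(2/\gamma))$ errors, and never exceeds Magri's bound by more than a constant factor. All OT-consistent data have $\gamma=1$. The quadratic OT error-bound is thus recovered within HG, and on such data no deterministic HG learner can improve on it by more than a factor $O(\log n)$. On Magri's counterexample with ten constraints, where the truncated Perceptron makes over six million errors, the reweighing rule behind the main result provably makes fewer than five thousand. The guarantees for this rule extend to infinite candidate sets, corrupted data, and stochastic evaluation.

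**Contents**

1. Introduction
2. Freeing the HG error-bound from the margin
3. Error-driven learning in HG keeps pace with OT
4. The new rule tolerates corrupted data, stochastic evaluation, and rounding
5. Conclusions

Appendix A. Algorithms and error-bounds for general constraints
Appendix B. Details of the comparison with OT
Appendix C. Technical details
References

## 1. Introduction

An *error-driven* learner remembers nothing but its current grammar, which it revises when it fails on an incoming datum. Since it stores no lexicon, it is a standard model of early phonological acquisition. Its efficiency is measured by the number of errors it makes on the least favorable training sequence. In *Optimality Theory* (OT), this number is quadratic in the number of constraints (Tesar and Smolensky 1998; Magri 2012).

The picture for *Harmonic Grammar* (HG) is due to Magri (ms.; see also Magri 2015, 2016). He proves that the Perceptron still converges when its updates are truncated at zero, as HG requires. He also exhibits data, consistent with both OT and HG, on which this learner makes millions of errors. He concludes that OT supports error-driven learning better than HG, even where the two typologies agree. He leaves open which assumptions might yield efficiency guarantees for HG.

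Section 2 strengthens Magri's convergence theorem. It introduces the *relative margin* of the data and a *proportional* reweighing rule whose error-bound depends on that quantity. This leads to the main result, theorem 3: a single learner attains both Magri's bound and the new bound, up to constant factors.

Section 3 returns to the comparison with OT. The proportional rule makes quadratically many errors on all OT-consistent data with bounded violations, and on many data with gang effects. The Perceptron, its truncated variant, and Winnow provably need exponentially many errors on some of these data. Section 4 extends the analysis to imperfect data and imperfect weights, and section 5 concludes. The body of the paper assumes binary constraints unless stated otherwise. Appendix A gives the general statements, and appendices B and C give the proofs.

## 2. Freeing the HG error-bound from the margin

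### 2.1. The truncated Perceptron and the problem of small margins

An HG grammar assigns non-negative weights $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ to $n\ge2$ constraints. A datum compares an intended winner with a loser. Let $W$ and $L$ be the sets of constraints which prefer the winner and the loser. The weights are *consistent* with the datum if (1) holds.

$$\sum_{k\in W}\theta_k>\sum_{k\in L}\theta_k \tag{1}$$

When (1) fails, the learner makes an *error* and computes new weights from the current weights and the current datum. It *converges* if it makes finitely many errors on every sequence drawn from the training set. Its final weights are then consistent with every datum that keeps recurring.

The truncated Perceptron starts from null weights. At each error it adds 1 to the weights in $W$ and subtracts 1 from those in $L$, stopping at zero. Its guarantee involves the *radius* $\rho$ of the data, which is at most $\sqrt n$ for binary constraints. It also involves the *margin* $\mu$ of the data extended with the dummy conditions $\theta_k>0$. Appendix A.2 recalls both definitions.

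**Theorem 1** (Magri ms., theorem 2). *On a finite HG-consistent training set, the truncated Perceptron makes at most $\rho^2/\mu^2$ errors.* ■

The margin compares the slack in each condition with the length of the *entire* weight vector. It can be small for two different reasons. The two sides of (1) may need to be nearly equal. Or they may both be tiny compared with weights which play no role in that comparison. The conditions (2) illustrate the second case.

$$\theta_1>\theta_2+\theta_3,\qquad \theta_2>\theta_3+\theta_4,\qquad\dots,\qquad\theta_{n-2}>\theta_{n-1}+\theta_n \tag{2}$$

They force the weights to decay exponentially, so $\mu$ is exponentially small. But none of the competitions needs to be close: with $\theta_k=10^{-k}$, each is won by a factor of about nine.

### 2.2. The relative margin

To separate the two cases, compare the slack with only those weights which take part in the competition. For positive target weights $\mathbf u$ and a datum, consider the ratio (3).

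$$\frac{\sum_{k\in W}u_k-\sum_{k\in L}u_k}{\sqrt{\sum_{k\in W\cup L}u_k^2}} \tag{3}$$

The *relative margin* $\gamma$ is obtained by taking the smallest ratio over the training data, capping it at 1, and taking the supremum over $\mathbf u$. Lemma 1 in appendix C.1 establishes the following properties.

(4)
- a. HG-consistent data always have $\gamma>0$.
- b. The relative margin is at least as large as the margin: $\gamma\ge\mu$.
- c. If some positive weights remain consistent whenever each of them is changed by at most a fraction $\delta\le1$ of its value, then $\gamma\ge\delta$.
- d. OT-consistent data have $\gamma=1$.
- e. Suppose the constraints fall into ranked strata of at most $s$ constraints, with integer weights between 1 and $w$ inside each stratum. Suppose each datum satisfies (1) within the highest stratum which contains a constraint with a preference. Then $\gamma\ge1/(w\sqrt s)$, however many strata there are.

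### 2.3. The proportional reweighing rule

Fix a *plasticity* $\eta$ with $0<\eta\le1/2$, and start with all weights equal to 1. At each error, compute $Z=\sqrt{\sum_{k\in W\cup L}\theta_k^2}$ and apply the *proportional* rule (5).

(5)
- a. Raise each weight $\theta_k$ with $k\in W$ by the fraction $\eta\theta_k/Z$ of its value.
- b. Lower each weight $\theta_k$ with $k\in L$ by the fraction $\eta\theta_k/Z$ of its value.

No weight loses more than half of its value, so the weights stay positive without truncation.

To illustrate, let the current weights be $(24,12,24)$, with the first two constraints preferring the loser and the third preferring the winner. Then $Z=36$, and with $\eta=1/4$ the new weights are $(20,11,28)$. The heavier loser-preferrer loses one sixth of its weight and the lighter one loses one twelfth. A much lighter one would hardly move. The rule is thus a graded counterpart of the OT practice of demoting only undominated loser-preferrers.

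Convergence rests on two observations. First, each error shrinks the *product* of the weights by at least a fixed factor. Second, if $\eta$ is small compared with the ratios (3), the sum $u_1/\theta_1+\dots+u_n/\theta_n$ never grows. Hence no weight can sink far below its target value, and the product cannot shrink forever. This parallels Tesar and Smolensky's argument that no constraint is demoted below its target stratum. The size of the target weights enters only through their logarithms, and lemma 2 in appendix C.2 shows that these can always be kept small.

**Theorem 2.** *On HG-consistent data with relative margin $\gamma$, the proportional rule with any plasticity $\eta\le\gamma/4$ keeps the weights positive and converges, with*

$$\textit{number of errors}\;<\;\frac{3n^2}{\eta^2}\,\ln\frac2\eta. \tag{6}$$

■

### 2.4. Learning without knowledge of the relative margin

Theorem 2 requires a plasticity suited to the data. There are two ways to remove this requirement, both detailed in appendix A.1.

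The *staged* learner uses the familiar doubling trick (Cesa-Bianchi and Lugosi 2006). It alternates between the proportional rule and a normalized truncated Perceptron, restarting each with a larger budget of errors and a plasticity suited to that budget. It needs to know how many errors it has made. Since rescaling the weights does not change the grammar, it keeps that count in the sum of its weights.

The *annealed* learner needs neither restarts nor a count. Each constraint has its own plasticity, which decreases slowly as its weight decreases. Since errors push the weights down on the whole, the plasticities adjust by themselves.

**Theorem 3.** *Consider HG-consistent data with radius $\rho$, margin $\mu$, and relative margin $\gamma$, all unknown to the learner.* **(I)** *The staged learner keeps the weights non-negative and converges, with*

$$\textit{number of errors}\;\le\;\min\left\{32\,\frac{\rho^2}{\mu^2},\;\;384\,\frac{n^2}{\gamma^2}\ln\frac8\gamma\right\}. \tag{7}$$

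**(II)** *For any $0<\varepsilon\le2$, the annealed learner with parameter $p=2n/\varepsilon$ keeps the weights positive and converges after $O(\varepsilon^{-1}n^2\gamma^{-2-\varepsilon})$ errors.* ■

### 2.5. Summary

The first term of (7) retains theorem 1 up to a constant. The second term is polynomial in $n$ whenever $1/\gamma$ is, however small the margin. For instance, by (4c), every HG language whose weights tolerate a one percent change is learned with $O(n^2)$ errors, whatever the binary constraint set.

## 3. Error-driven learning in HG keeps pace with OT

### 3.1. Comparison

Magri's counterexample is a family of OT-consistent training sets $\mathbf A_n$, recalled in appendix B.2. Its constraints are not binary. Let $\beta\ge1$ therefore bound the number of violations by which a winner exceeds a loser on any one constraint. Binary constraints have $\beta=1$, and $\mathbf A_n$ has $\beta=3$.

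Call a learner *quasi-additive* if it sums the violation differences of the data on which it has erred, and obtains each weight by applying one and the same non-decreasing function to the corresponding sum. The function may change over time. With equal initial weights and constant plasticity, this class contains the original Perceptron, Winnow with or without normalization (Littlestone 1988), and the $p$-norm algorithms of Grove, Littlestone, and Schuurmans (2001), from whom the term is borrowed.

**Theorem 4.** **(I)** *On OT-consistent data, the proportional rule with $\eta=1/4$ makes at most $24\,n(n-1)\ln(3\beta+1)$ errors.* **(II)** *The truncated Perceptron and every quasi-additive learner need at least $2^{n-2}$ errors to reach weights consistent with $\mathbf A_n$, even on the most favorable training sequence.* **(III)** *Every deterministic learner whose hypotheses are weight vectors, whatever its memory, makes at least $(\frac14-o(1))\,n^2/\log_2 n$ errors on some OT-consistent data with binary constraints.* ■

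For $\mathbf A_{10}$, claim (I) guarantees at most 4,973 errors on every training sequence. Magri (ms., table 3) reports more than six million for the truncated Perceptron. His OT learner, with 47 errors, remains well below the new bound. But for bounded $\beta$, the OT and HG error-bounds now differ by a constant factor only. Claim (III) shows that the factor $n^2$ in (7) is optimal up to a logarithm.

The gain is not confined to data which OT can handle. Add to $\mathbf A_n$ three new constraints which display a gang effect. No ranking is consistent with the resulting data, and claim (II) still holds. The relative margin is at least $1/\sqrt{17}$, so the learners of theorem 3 make $O(n^2)$ errors (appendix B.2).

### 3.2. Discussion

The ingredients of the proportional rule have precedents in optimization. The update is Dikin's (1967) *affine scaling* step, applied to the condition which is currently violated. The comparison of a sum with a product is the idea behind Karmarkar's (1984) potential, the simplices method of Yamnitsky and Levin (1982), and Chubanov's (2015) rescaling. Closely related logarithmic-barrier updates are used in online learning (Abernethy, Hazan, and Rakhlin 2008). In particular, Wei and Luo (2018) obtain second-order terms weighted by the comparator, as in (19) below. The ratio (3) is a Euclidean version of the componentwise backward error of Oettli and Prager (1964). What appears to be new is an error-bound polynomial in $n$ and $1/\gamma$ for a learner which stores only its weights.

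Two lines of work on linear classification are close in spirit. Perceptrons with a *multiplicative margin* use a relative criterion to decide when to update, but their error-bounds assume an ordinary margin (Rachkovskij et al. 2026). *Scale-invariant* learners (Kempka, Kotłowski, and Warmuth 2019) are insensitive to the unit in which each feature is measured. Their bounds still involve the product of each target weight with the size of its feature, and so remain exponential on (2).

Polynomial error-bounds for *all* HG-consistent binary data follow from cutting-plane methods: Maass and Turán (1994) obtain $O(n^2\log n)$. Those learners store an $n\times n$ matrix or a collection of past data. Like the dual Perceptron discussed by Magri (ms., section 3.4), they are therefore not error-driven in the present sense. Such a memory could be hidden in the digits of very long weights, but the proportional rule does nothing of the kind. Section 4 shows that $O(\log(n/\eta))$ bits per weight suffice.

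The bound (7) is still exponential when the relative margin itself is exponentially small. There is reason to expect this of learners with little memory. Blanchard (2024) proves that, over a wide range of accuracies, deterministic algorithms with nearly linear memory need a number of separation queries nearly quadratic in the inverse accuracy. His theorem concerns general convex feasibility, and no corresponding lower bound for HG is claimed here.

### 3.3. Summary

The exponential gap between HG and OT on shared data is due to the reweighing rules used so far. It disappears under the proportional rule, which also learns gang effects.

## 4. The new rule tolerates corrupted data, stochastic evaluation, and rounding

Theorem 2 makes three idealizations, which can be relaxed simultaneously as in (8).

(8)
- a. *Corrupted data.* Up to $K$ items of the training sequence are arbitrary comparisons, on which at least one constraint has a preference.
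- b. *Stochastic evaluation.* Consistency is tested on perturbed weights $\theta_k+\epsilon_k$, where $|\epsilon_k|\le\eta\theta_k/(12\sqrt n)$. The update uses the unperturbed weights.
- c. *Rounding.* After each update, each weight is divided by a factor between 1 and $e^{\eta^2/(12n)}$.

**Theorem 5.** *Under (8), the proportional rule with plasticity $\eta\le\gamma/4$, where $\gamma$ is the relative margin of the uncorrupted data, satisfies*

$$\textit{number of errors}\;\le\;\underbrace{\frac{6n^2}{\eta^2}\ln\frac2\eta}_{\text{(a)}}\;+\;\underbrace{\frac{12\,n}{\eta}\,K}_{\text{(b)}}. \tag{9}$$

■

Term (9a) is twice the bound (6). On OT-consistent data with $\eta=1/4$, term (9b) amounts to $48n$ errors per corrupted datum. This is the same linear growth as in the OT bound reported by Magri (ms., (16)).

The perturbation in (8b) is proportional to the weights. In the absence of corruption and rounding, additive perturbations of any fixed size are covered as well, provided the initial weights are large enough (appendix C.5).

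Finally, (8c) allows floating-point weights with $O(\log(n/\eta))$ significant bits. Each error changes the logarithm of a weight by less than 1, so on uncorrupted data the exponents fit in $O(\log(n/\eta))$ bits as well.

## 5. Conclusions

Magri asked what must be assumed for HG error-driven learning to be efficient. This paper offers a sufficient condition: the target language should not depend on fine tuning of the ratios between the weights. The weights may span any number of orders of magnitude, and strict domination becomes the most favorable case. A single HG learner then meets both the Perceptron error-bound and the OT error-bound, up to constant factors, and is efficient on data where neither bound helps.

Two questions remain open. One is whether the logarithmic gap between claims (I) and (III) of theorem 4 can be closed. The other is whether the factors $n^2$ and $\gamma^{-2}$ in (7) must be multiplied, or whether a learner with equally little memory can achieve something closer to their sum.

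## Appendix A. Algorithms and error-bounds for general constraints

### A.1. The learning algorithms

A datum is represented by its *elementary weighting condition* (EWC). This is the integer vector $\mathbf a$ whose entry $a_k$ is the loser's number of violations of the $k$th constraint minus the winner's. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\boldsymbol\theta\circ\mathbf a$ for the vector with entries $\theta_ka_k$. An error occurs when $\langle\boldsymbol\theta,\mathbf a\rangle\le0$.

A training set $\mathbf A$ is *HG-consistent* if some non-negative weights make no error on it. It is *OT-consistent* if the constraints can be ordered so that the first non-zero entry of each EWC is positive. Throughout, $\mathbf A$ is non-empty and HG-consistent, and all its entries are at least $-\beta$, where $\beta\ge1$. No upper bound on the entries is assumed, and $\mathbf A$ may be infinite. This covers finitely many winners with infinitely many losers each, a case in which theorem 1 gives no bound.

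The *proportional rule* with plasticity $0<\eta\le1/2$ starts from $(1,\dots,1)$ and updates as in (10).

$$\theta_k\leftarrow\theta_k(1+\eta z_k),\qquad \mathbf z=\frac{\boldsymbol\theta\circ\mathbf a}{\|\boldsymbol\theta\circ\mathbf a\|} \tag{10}$$

The *annealed learner* with parameter $p\ge n$ starts from $(1,\dots,1)$ and updates as in (11).

$$\theta_k\leftarrow\min\{1,\;\theta_k(1+\eta_kz_k)\},\qquad \eta_k=\tfrac12\theta_k^{1/p},\qquad \mathbf z=\frac{\boldsymbol\eta\circ\boldsymbol\theta\circ\mathbf a}{\|\boldsymbol\eta\circ\boldsymbol\theta\circ\mathbf a\|} \tag{11}$$

The *staged learner* also uses the normalized truncated Perceptron (12).

$$\theta_k\leftarrow\max\left\{0,\;\theta_k+\eta\,\frac{\|\boldsymbol\theta\|}{\|\mathbf a\|}\,a_k\right\} \tag{12}$$

Every EWC in $\mathbf A$ has a positive entry, so (12) never yields the null vector. Define

$$f(\eta)=\frac{3n^2}{\eta^2}\ln\frac{2\beta}{\eta}, \tag{13}$$

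which is decreasing on $(0,1/4]$. For $B=1,2,4,\dots$ in turn, the staged learner goes through the two phases (14), each started from equal positive weights.

(14)
- a. For the next $B$ errors, use (12) with $\eta=2/\sqrt B$.
- b. For the next $B$ errors, use (10) with the plasticity $\eta\le1/4$ such that $f(\eta)=B$. If $B<f(1/4)$, use $\eta=1/4$.

Both (10) and (12) commute with multiplying all weights by a positive constant. The learner can thus rescale its weights so that they sum to $t+1$ after $t$ errors, without affecting its predictions. The number $t$ determines the phase. Each update is therefore a function of the current weights and the current EWC alone.

### A.2. Radius, margin, and relative margin

Let $\mathbf E$ be the set of the $n$ standard unit vectors. For finite $\mathbf A$, the quantities in theorem 1 are

$$\rho=\max_{\mathbf a\in\mathbf A}\|\mathbf a\|,\qquad \mu=\max_{\|\mathbf u\|=1}\;\min_{\mathbf a\in\mathbf A\cup\mathbf E}\langle\mathbf u,\mathbf a\rangle. \tag{15}$$

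Here $\mu>0$, because consistent weights remain consistent with a finite set when all are slightly increased. For infinite $\mathbf A$, read $\rho/\mu$ as infinite.

For a vector $\mathbf u$ of positive weights, let $\gamma(\mathbf A,\mathbf u)$ be the largest number $g\le1$ such that

$$\langle\mathbf u,\mathbf a\rangle\ge g\,\|\mathbf u\circ\mathbf a\|\quad\text{for every }\mathbf a\in\mathbf A. \tag{16}$$

The relative margin is $\gamma=\sup_{\mathbf u}\gamma(\mathbf A,\mathbf u)$. The *range* of $\mathbf u$ is $R(\mathbf u)=u_{\max}/u_{\min}$, and its *depth* is $D(\mathbf u)=\sum_k\ln(u_{\max}/u_k)$. Clearly $D(\mathbf u)\le n\ln R(\mathbf u)$.

### A.3. Error-bounds

The statements in the body are the case $\beta=1$ of the following ones.

**Theorem 2 (general version).** *If $\gamma(\mathbf A,\mathbf u)\ge2\eta$, the proportional rule makes at most $3D(\mathbf u)/\eta^2$ errors. If $\eta\le\gamma/4$, it makes fewer than $f(\eta)$ errors.* ■

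**Theorem 3 (general version).** **(I)** *The staged learner makes at most*

$$\min\left\{32\,\frac{\rho^2}{\mu^2},\;\;384\,\frac{n^2}{\gamma^2}\ln\frac{8\beta}\gamma\right\}$$

*errors.* **(II)** *For every $\mathbf u$ with $g=\gamma(\mathbf A,\mathbf u)>0$, the annealed learner makes at most*

$$\frac{24\,pn}{g^2}\,\bigl(18\,pn\,R(\mathbf u)\bigr)^{2/p}$$

*errors. For $p=2n/\varepsilon$ with $0<\varepsilon\le2$, it makes $O(\varepsilon^{-1}n^2\beta^{\varepsilon}\gamma^{-2-\varepsilon})$ errors, with an absolute implied constant.* ■

**Theorem 5 (general version).** *Assume (8), with uncorrupted data drawn from $\mathbf A$. If $\gamma(\mathbf A,\mathbf u)\ge2\eta$, the proportional rule makes at most $6D(\mathbf u)/\eta^2+12nK/\eta$ errors. If $\eta\le\gamma/4$, it makes at most $2f(\eta)+12nK/\eta$ errors.* ■

## Appendix B. Details of the comparison with OT

### B.1. Proof of theorem 4(I)

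Number the constraints according to a consistent ranking, and let $u_k=b^{-k}$ with $b>\beta+1$. Take $\mathbf a\in\mathbf A$, with first non-zero entry $a_i\ge1$. Let $P$ be the sum of the positive entries of $\mathbf u\circ\mathbf a$, and let $-N$ be the sum of its negative entries. Then $P\ge u_i$ and $N\le\beta u_i/(b-1)$. Since $\|\mathbf u\circ\mathbf a\|\le P+N$,

$$\frac{\langle\mathbf u,\mathbf a\rangle}{\|\mathbf u\circ\mathbf a\|}\ge\frac{P-N}{P+N}\ge\frac{b-1-\beta}{b-1+\beta}. \tag{17}$$

For $b=3\beta+1$, this gives $\gamma(\mathbf A,\mathbf u)\ge1/2$, while $D(\mathbf u)=\frac12n(n-1)\ln b$. The claim follows from theorem 2 with $\eta=1/4$. □

### B.2. The counterexample and the proof of theorem 4(II)

For $n\ge5$, the set $\mathbf A_n$ has $n-1$ EWCs. For $k\le n-3$, the $k$th has the entries $(1,-3,1,1)$ in positions $k,\dots,k+3$. The last two end in $(1,-2,1)$ and $(1,-1)$. All other entries are null. With $d_k=\theta_k-\theta_{k+1}$, consistency means

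$$d_{n-1}>0,\qquad d_{n-2}>d_{n-1},\qquad d_k>2d_{k+1}+d_{k+2}\quad(k\le n-3).$$

In particular, consistent weights are strictly decreasing.

The truncated Perceptron has non-negative integer weights. Consistency thus forces $d_{n-2}\ge2$ and $\theta_1\ge d_1\ge2^{n-2}$. But $\theta_1$ starts at zero and grows by at most 1 per error.

Consider next a quasi-additive learner which has reached consistent weights after $\alpha_k$ errors on the $k$th EWC. Let $\mathbf s$ be the sum of the EWCs on which it has erred, with multiplicities. Its weights are strictly decreasing, so the entries of $\mathbf s$ are too. These entries sum to zero, because those of each EWC do. Hence every proper initial sum is positive. With $\alpha_0=\alpha_{-1}=0$, this gives

$$0<s_1+\dots+s_k=\alpha_k-2\alpha_{k-1}-\alpha_{k-2}\qquad(1\le k\le n-2).$$

By induction $\alpha_k\ge2^k-1$, so there have been at least $\alpha_1+\alpha_{n-2}\ge2^{n-2}$ errors. □

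For the variant with a gang effect, add three constraints and three EWCs which equal $(1,-1,0)$, $(1,0,-1)$, and $(-1,1,1)$ on these constraints and are null elsewhere. No ranking satisfies all three. The weights $(3,2,2)$ satisfy (16) for them with $g=1/\sqrt{17}$. Together with (17), this gives $\gamma\ge1/\sqrt{17}$. The proof just given applies unchanged to the first $n$ coordinates.

### B.3. Proof of theorem 4(III)

Let $n$ be large. Divide the constraints into $m=\lfloor n/2\rfloor$ *free* constraints with weights $x_1,\dots,x_m$ and $N=n-m$ *rungs* with weights $c_1,\dots,c_N$. The *ladder conditions* are $c_i>\sum_{h>i}c_h$ for $1\le i\le N$. They make every $c_i$ positive, and each tail sum more than twice the next. With $\ell=\lceil\log_2m\rceil+1$, they therefore imply $c_i>2^{\ell-1}c_{i+\ell}\ge m\,c_{i+\ell}$.

The training sequence has $J=\lfloor N/(\ell+1)\rfloor$ rounds. Round $j$ uses the rung $i_j=(j-1)(\ell+1)+1$ and a set $F_j$ of $m-j+1$ free constraints, where $F_1$ contains them all. Consider the ladder conditions together with

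$$\text{(i)}\quad\sum_{k\in F_j}x_k>c_{i_j},\qquad\qquad\text{(ii)}\quad c_{i_j+\ell}>x_k\quad\text{for each }k\in F_j.$$

No weights satisfy them all, since they would give $c_{i_j}<m\,c_{i_j+\ell}<c_{i_j}$. So the learner can be fed, $m-j$ times in succession, one of these conditions which its current weights violate. Afterwards, some $k_j\in F_j$ has not had its condition (ii) fed in this round. Put $F_{j+1}=F_j\setminus\{k_j\}$.

All the conditions fed are EWCs with entries in $\{-1,0,1\}$. To see that they are OT-consistent, rank the rungs in order, insert each $k_j$ immediately above rung $i_j$, and put the other free constraints at the bottom. This ranking satisfies the ladder conditions. It satisfies (i) thanks to $k_j$. It satisfies every instance of (ii) fed in round $j$, because all members of $F_{j+1}$ lie below rung $i_j+\ell$.

The number of errors is at least $J(m-J)=(\frac14-o(1))\,n^2/\log_2n$. □

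## Appendix C. Technical details

### C.1. Properties of the relative margin

**Lemma 1.** *Properties (4a), (4c), and (4d) hold for general constraints. Properties (4b) and (4e) hold for binary constraints. For any finite training set, $\gamma\ge\mu/\rho$.* ■

*Proof.* (a) Dickson's (1913) lemma says that a set of integer vectors which is bounded below has finitely many coordinatewise minimal elements, and that every element lies above one of them. Take consistent weights, increase them all slightly, and rescale. This gives a positive $\mathbf u$ with $\langle\mathbf u,\mathbf a\rangle\ge1$ on the minimal elements of $\mathbf A$, and hence on all of $\mathbf A$. With $U=\sum_ku_k$,

$$\|\mathbf u\circ\mathbf a\|\le\sum_ku_k|a_k|\le\langle\mathbf u,\mathbf a\rangle+2\beta U\le(1+2\beta U)\,\langle\mathbf u,\mathbf a\rangle .$$

(b) A unit vector $\mathbf u$ which attains $\mu$ in (15) is positive and satisfies $\|\mathbf u\circ\mathbf a\|\le\max_k|a_k|$. The right-hand side is at most $\rho$, and equals 1 for binary constraints.

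(c) Given $\mathbf a$, replace each $u_k$ with $u_k(1-\delta\operatorname{sign}a_k)$. Consistency gives $\langle\mathbf u,\mathbf a\rangle>\delta\sum_ku_k|a_k|\ge\delta\|\mathbf u\circ\mathbf a\|$.

(d) Let $b\to\infty$ in (17).

(e) Multiply the weights of the $j$th stratum by $b^{-j}$ and let $b\to\infty$. For each of the finitely many EWCs, the ratio (3) tends to the ratio computed within its highest stratum. There the numerator is at least 1 and the denominator is at most $w\sqrt s$. □

### C.2. Proof of theorem 2 for the proportional rule

The definition of $\gamma$ allows target weights of arbitrary range. The next lemma shows that large gaps between them can be narrowed at little cost.

**Lemma 2.** *If $0<g\le\gamma$, there is a positive vector $\mathbf v$ with $\gamma(\mathbf A,\mathbf v)\ge g/2$ and $R(\mathbf v)\le(7\beta/g)^{n-1}$.* ■

*Proof.* Choose $\mathbf u$ with $\gamma(\mathbf A,\mathbf u)\ge3g/4$, and number the constraints so that $u_1\ge\dots\ge u_n$. Let $Q=6\beta/g$. Working from $k=n$ down to $k=1$, define

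$$c_n=1,\qquad c_k=\min\{c_{k+1},\;QS_{k+1}/u_k\}\ \ (k<n),\qquad v_k=c_ku_k,\qquad S_k=v_k+\dots+v_n.$$

Then $c_1\le\dots\le c_n$, and $v_k=\min\{c_{k+1}u_k,\,QS_{k+1}\}\ge v_{k+1}$. Furthermore $S_k\le(1+Q)S_{k+1}$. Hence

$$R(\mathbf v)\le S_1/S_n\le(1+Q)^{n-1}\le(7\beta/g)^{n-1}.$$

Let $G(\mathbf x)=\sum_kx_k-\frac g2\|\mathbf x\|$. It remains to show that $G(\mathbf v\circ\mathbf a)\ge0$ for each $\mathbf a\in\mathbf A$. Since $g\le1$, raising a coordinate never lowers $G$, and lowering a coordinate by $t$ lowers $G$ by at most $3t/2$.

Let $i$ be the first index with $a_i\ne0$, and let $j\ge i$ be the last index with $c_j=c_i$. Put $\mathbf x=c_i\,\mathbf u\circ\mathbf a$ and $\mathbf y=\mathbf v\circ\mathbf a$. These vectors agree up to position $j$. By the choice of $\mathbf u$, and because $|a_i|\ge1$,

$$G(\mathbf x)\ge\tfrac g4\|\mathbf x\|\ge\tfrac g4v_i\ge\tfrac g4v_j.$$

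If $j=n$, then $\mathbf y=\mathbf x$ and the proof is complete. Otherwise $c_j<c_{j+1}$, so $v_j=QS_{j+1}$. Let $k>j$. If $a_k\ge0$, then $y_k\ge x_k$. If $a_k<0$, then $y_k\ge-\beta v_k\ge x_k-\beta v_k$. Therefore

$$G(\mathbf y)\ge G(\mathbf x)-\tfrac32\beta S_{j+1}\ge\tfrac g4v_j-\frac{3\beta}{2Q}\,v_j=0.\qquad\square$$

*Proof of theorem 2.* Rescale $\mathbf u$ so that $u_{\max}=1$, and define

$$\Phi(\boldsymbol\theta)=\sum_k\ln\frac1{\theta_k},\qquad\Psi(\boldsymbol\theta)=\sum_k\frac{u_k}{\theta_k}.$$

Initially $\Phi=0$ and $\Psi\le n$. Consider an update from $\boldsymbol\theta$ to $\boldsymbol\theta'$ triggered by $\mathbf a$. Put $\lambda=1/\|\boldsymbol\theta\circ\mathbf a\|$, so that $z_k=\lambda\theta_ka_k$ and $\|\mathbf z\|=1$.

The *first* step shows that $\Phi$ grows. For $|x|\le1/2$ we have $\ln(1+x)\le x-x^2/2+x^3/3\le x-x^2/3$. Thus

$$\Phi(\boldsymbol\theta')-\Phi(\boldsymbol\theta)=-\sum_k\ln(1+\eta z_k)\ge-\eta\lambda\langle\boldsymbol\theta,\mathbf a\rangle+\frac{\eta^2}3. \tag{18}$$

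At an error, the right-hand side is at least $\eta^2/3$.

The *second* step shows that $\Psi$ does not grow.

$$\begin{aligned}\Psi(\boldsymbol\theta')-\Psi(\boldsymbol\theta)&\overset{(a)}\le\sum_k\frac{u_k}{\theta_k}\bigl(-\eta z_k+2\eta^2z_k^2\bigr)\\&\overset{(b)}=\eta\lambda\bigl(-\langle\mathbf u,\mathbf a\rangle+2\eta\,\langle\mathbf u\circ\mathbf a,\mathbf z\rangle\bigr)\\&\overset{(c)}\le\eta\lambda\bigl(-\langle\mathbf u,\mathbf a\rangle+2\eta\,\|\mathbf u\circ\mathbf a\|\bigr)\overset{(d)}\le0\end{aligned} \tag{19}$$

Step (a) uses $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. Step (b) uses $z_k/\theta_k=\lambda a_k$. Step (c) is the Cauchy–Schwarz inequality. Step (d) is the hypothesis $\gamma(\mathbf A,\mathbf u)\ge2\eta$.

The *third* step connects the two quantities through the concavity of the logarithm.

$$\Phi(\boldsymbol\theta)=D(\mathbf u)+\sum_k\ln\frac{u_k}{\theta_k}\le D(\mathbf u)+n\ln\frac{\Psi(\boldsymbol\theta)}n \tag{20}$$

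After $T$ errors, (18)–(20) give $T\eta^2/3\le D(\mathbf u)$, which is the first claim.

If $\eta\le\gamma/4$, lemma 2 with $g=4\eta$ provides $\mathbf v$ with $\gamma(\mathbf A,\mathbf v)\ge2\eta$ and

$$D(\mathbf v)\le n(n-1)\ln\frac{7\beta}{4\eta}<n^2\ln\frac{2\beta}\eta. \tag{21}$$

The first claim, applied to $\mathbf v$, yields the second. □

### C.3. Proof of theorem 3(I) for the staged learner

The analysis of phase (14a) is the classical angle argument (Minsky and Papert 1969). Suppose that $\mathbf A$ is finite and $B\ge4\rho^2/\mu^2$, so that $\eta=2/\sqrt B\le\mu/\rho\le1$. Let the positive unit vector $\mathbf u$ attain $\mu$, and let $c=\langle\mathbf u,\boldsymbol\theta\rangle/\|\boldsymbol\theta\|\in[0,1]$.

At an error, rescale so that $\|\boldsymbol\theta\|=1$. Before truncation, the updated vector has norm at most $\sqrt{1+\eta^2}\le1+\eta^2/2$. Its scalar product with $\mathbf u$ is at least $c+\eta\mu/\rho\ge c+\eta^2$. Truncation neither raises the norm nor lowers this scalar product. The new value $c'$ thus satisfies

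$$c'-c\ge\frac{c+\eta^2}{1+\eta^2/2}-c=\frac{\eta^2(1-c/2)}{1+\eta^2/2}\ge\frac{\eta^2}3.$$

The phase therefore contains at most $3/\eta^2=3B/4$ errors, and is never completed.

Suppose instead that $B\ge f(\gamma/4)$. The plasticity of phase (14b) is then at most $\gamma/4$. By theorem 2, this phase contains fewer than $f(\eta)=B$ errors, and is never completed.

Let $M=\min\{4\rho^2/\mu^2,\,f(\gamma/4)\}>1$, and let $B$ be the first power of two with $B\ge M$. The learner never gets beyond the two phases with budget $B$. Its errors number at most $2(1+2+\dots+B)<4B<8M$. Since $f(\gamma/4)=48\,n^2\gamma^{-2}\ln(8\beta/\gamma)$, this is the stated bound. □

### C.4. Proof of theorem 3(II) for the annealed learner

The weights stay in $(0,1]$, so every $\eta_k\le1/2$. Rescale $\mathbf u$ so that $u_{\max}=1$. Put $q=2/p\le1$, $s=1+q$, and $M=(2/g)^p$. Note that $M\ge2^n\ge2n$. The two quantities to follow are now

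$$\Phi=\sum_k\eta_k^{-2}=4\sum_k\theta_k^{-q},\qquad\Psi=\sum_ku_ky_k,\quad\text{where }y_k=\frac1{\eta_k^2\theta_k}=4\theta_k^{-s}.$$

At an error, put $\lambda=1/\|\boldsymbol\eta\circ\boldsymbol\theta\circ\mathbf a\|$ and $x_k=\eta_kz_k$, so that $|x_k|\le1/2$. The update first multiplies $\theta_k$ by $1+x_k$ and then caps it at 1.

The *first* step bounds $\Phi$ from below. We have

$$(1+x_k)^{-q}\ge1-q\ln(1+x_k)\ge1-qx_k+qx_k^2/3.$$

Moreover $\sum_kx_k/\eta_k^2=\lambda\langle\boldsymbol\theta,\mathbf a\rangle\le0$ and $\sum_kx_k^2/\eta_k^2=1$. The multiplication thus raises $\Phi$ by at least $q/3$, and capping can only raise it further. After $T\ge1$ errors, let $H$ be the largest of the numbers $\eta_k^{-2}$. Then $nH\ge qT/3$, that is,

$$T\le\tfrac32\,pnH. \tag{22}$$

The *second* step bounds $\Psi$ from above. For $|x|\le1/2$,

$$(1+x)^{-2}=1-2x+x^2\left(\frac2{1+x}+\frac1{(1+x)^2}\right)\le1-2x+8x^2.$$

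Since $s\le2$, concavity gives $w^{s/2}\le1+\frac s2(w-1)$ for $w>0$. Hence $(1+x)^{-s}\le1-sx+4sx^2$. As $y_kx_k=\lambda a_k$, the multiplication changes $\Psi$ by at most

$$s\Bigl(-\lambda\langle\mathbf u,\mathbf a\rangle+4\sum_ku_ky_kx_k^2\Bigr),\qquad\text{where}\quad u_ky_kx_k^2=\lambda\eta_ku_ka_kz_k=\frac{u_kz_k^2}{\theta_k}. \tag{23}$$

Split the indices into two groups.

- Those with $\eta_k\le g/4$ contribute at most $\frac g4\lambda\|\mathbf u\circ\mathbf a\|\le\frac14\lambda\langle\mathbf u,\mathbf a\rangle$ to the sum, by Cauchy–Schwarz and (16).
- The others have $\theta_k=(2\eta_k)^p>1/M$, and contribute at most $M\sum_kz_k^2=M$.

So (23) is at most $4sM\le8M$. Capping a weight raises $y_k$ from a positive value to 4, which adds at most $4n\le2M$ in all. Initially $\Psi\le4n\le2M$. After $T\ge1$ errors, therefore, $\Psi\le12TM$.

The *third* step combines the two bounds. An index $k$ with $\eta_k^{-2}=H$ has $y_k=2^{-p}H^{1+p/2}$ and $u_k\ge1/R(\mathbf u)$. Using $u_ky_k\le\Psi$ and then (22),

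$$H^{1+p/2}\le12\,T\,R(\mathbf u)\,(4/g)^p\le18\,pnH\,R(\mathbf u)\,(4/g)^p.$$

Thus $H\le16\,g^{-2}(18\,pnR(\mathbf u))^{2/p}$, and (22) gives the first claim.

For the second claim, apply the first to the vector $\mathbf v$ which lemma 2 provides for $g=\gamma$. It satisfies $\gamma(\mathbf A,\mathbf v)\ge\gamma/2$ and $R(\mathbf v)^{2/p}\le(7\beta/\gamma)^\varepsilon$. Finally, $(18pn)^{2/p}\le(18p^2)^{2/p}\le72$ for $p\ge n\ge2$. □

### C.5. Proof of theorem 5

Keep the notation of the proof of theorem 2. At an error, $\langle\boldsymbol\theta+\boldsymbol\epsilon,\mathbf a\rangle\le0$. By (8b),

$$\lambda\langle\boldsymbol\theta,\mathbf a\rangle\le\frac\eta{12\sqrt n}\sum_k|z_k|\le\frac\eta{12}.$$

By (18), every update raises $\Phi$ by at least $\eta^2/4$, whether or not the datum is corrupted. Rounding down can only raise $\Phi$ further.

The chain (19) does not depend on why the update was triggered. Updates on uncorrupted data thus do not raise $\Psi$. An update on a corrupted datum multiplies $\Psi$ by at most $1/(1-\eta)\le e^{2\eta}$. Each rounding multiplies it by at most $e^{\eta^2/(12n)}$. After $T$ errors, (20) gives

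$$\frac{T\eta^2}4\le D(\mathbf u)+2n\eta K+\frac{T\eta^2}{12}.$$

This is the first claim. The second follows from (21). □

Consider finally additive perturbations $|\epsilon_k|\le\Delta$, without corruption or rounding. Start with all weights equal to some $\theta_0\ge12\Delta n^{3/2}R(\mathbf u)/\eta$. Since $\Psi$ never grows, every weight stays at or above $\theta_0/(nR(\mathbf u))$, so (8b) holds throughout. The rule commutes with rescaling, so the error-bound does not depend on $\theta_0$.

## References

Abernethy, Jacob, Elad Hazan, and Alexander Rakhlin. 2008. Competing in the dark: An efficient algorithm for bandit linear optimization. In *Proceedings of the 21st Conference on Learning Theory*.

Blanchard, Moïse. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

Cesa-Bianchi, Nicolò, and Gábor Lugosi. 2006. *Prediction, learning, and games*. Cambridge University Press.

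Chubanov, Sergei. 2015. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming* 153:687–713.

Dickson, Leonard E. 1913. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* 35:413–422.

Dikin, I. I. 1967. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady* 8:674–675.

Grove, Adam J., Nick Littlestone, and Dale Schuurmans. 2001. General convergence results for linear discriminant updates. *Machine Learning* 43:173–210.

Karmarkar, Narendra. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* 4:373–395.

Kempka, Michał, Wojciech Kotłowski, and Manfred K. Warmuth. 2019. Adaptive scale-invariant online algorithms for learning linear models. arXiv:1902.07528.

Littlestone, Nick. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

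Maass, Wolfgang, and György Turán. 1994. How fast can a threshold gate learn? In *Computational learning theory and natural learning systems*, volume 1, 381–414. MIT Press.

Magri, Giorgio. Ms. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive, ROA 1193.

Magri, Giorgio. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29:213–269.

Magri, Giorgio. 2015. How to keep the HG weights non-negative: The truncated Perceptron reweighing rule. *Journal of Language Modelling* 3(2).

Magri, Giorgio. 2016. Error-driven learning in Optimality Theory and Harmonic Grammar: A comparison. *Phonology* 33(3).

Minsky, Marvin, and Seymour Papert. 1969. *Perceptrons*. MIT Press.

Oettli, Werner, and William Prager. 1964. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik* 6:405–409.

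Rachkovskij, Dmitri, Evgeny Osipov, Olexander Volkov, Daswin De Silva, and Denis Kleyko. 2026. Multiclass linear Perceptrons with multiplicative margins. arXiv:2608.30028.

Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.

Wei, Chen-Yu, and Haipeng Luo. 2018. More adaptive algorithms for adversarial bandits. arXiv:1801.03265.

Yamnitsky, Boris, and Leonid A. Levin. 1982. An old linear programming algorithm runs in polynomial time. In *Proceedings of the 23rd Symposium on Foundations of Computer Science*, 327–328.
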